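# Sharp Distance Conditions for Full Autonomy and Synchronization in Carrier-Vehicle Routing

Claude

*Autonomous unpublished manuscript*

This paper studies when a drone, launched from a slower carrier to visit one target per flight, can be assumed without loss of optimality to use its full autonomy or to be perfectly synchronized with the carrier. For a prescribed visit order and given lower bounds on consecutive distances, we provide a necessary and sufficient condition for either property to be guaranteed on a given set of targets. For the Carrier-Vehicle Traveling Salesman Problem, it follows that the distance condition that Erdoğan and Yıldırım impose on both sides of a target is needed on one side only. We also disprove their claim that perfect synchronization can always be assumed, and determine its exact worst-case cost.

*Key words:* traveling salesman problem; carrier-vehicle systems; synchronization; optimality cuts

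## 1. Introduction

In maritime rescue and monitoring, a ship often serves as a moving base for a helicopter or a drone. The ship, called the Carrier, has speed $V_c$. The aircraft, called the Vehicle, has speed $V_v>V_c$ but can stay aloft for at most $a$ time units. The Carrier-Vehicle Traveling Salesman Problem (CVTSP) asks for the fastest mission from an origin to a destination in which the Vehicle visits given targets in the plane, one per flight. The version with a prescribed visit order is the Carrier-Vehicle Problem (CVP).

Garone et al. (2008) introduced the CVP and solved small cases in closed form. Garone et al. (2010, 2011) gave a convex formulation, a lower bound, and a heuristic for the CVTSP. Gambella et al. (2018) developed a mixed integer conic model and an enumeration algorithm, and Poikonen and Golden (2020) a branch-and-bound method.

The closest work is that of Erdoğan and Yıldırım (2021), henceforth EY, whose statements we cite from the manuscript of April 25, 2020. Call the segment between two consecutive points of a visit order an *edge*. An edge between targets is *long* if its length is at least $a(V_v+V_c)$. An edge at the origin or destination is long if its length is at least half of this value. Propositions 3 and 4 of EY state that some optimal solution uses the full autonomy at a target when both of its edges are long. Their Proposition 1 states that every instance has an optimal solution in which neither vehicle waits for the other.

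More recently, Li et al. (2025) have derived further valid inequalities and a logic-based Benders decomposition, and Vieira et al. (2025) have proposed an exact method based on linearization. In a related model, Krizanc et al. (2024) schedule flights from a truck confined to a line. We are not aware of an earlier characterization of the distance bounds that guarantee full autonomy or synchronization.

Our main result, Theorem 1, is such a characterization for every prescribed order and every set of targets. It can be tested in linear time. Table 1 lists consequences of the theorem and of the structure behind it. We also show that Proposition 1 of EY is false: imposing synchronization can multiply the optimal time by $2V_v/(V_v+V_c)$, and by no more.

**Table 1** Guarantees for some optimal solution with a given order

| Source | Hypothesis | Conclusion |
|---|---|---|
| EY | Both edges at a target are long | Full autonomy there |
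| Corollary 1(i) | One edge at a target is long | Full autonomy and synchronization at all such targets at once |
| Corollary 1(ii) | Edges between targets are at least $a(V_v+V_c/2)$, and one end edge is long | Full autonomy and synchronization everywhere |
| Corollary 2(i) | Edges between targets are at least $aV_v$, and both end edges are at least $aV_v/2$ | Every flight lasts exactly $a$ |

In the last three rows, the bound on edges between targets cannot be lowered, even for optimal orders of the CVTSP.

Section 2 defines the problem and develops the structural properties. Section 3 derives optimality cuts, and Section 4 concludes. The constructions that prove necessity and sharpness are in the Appendix.

## 2. Problem Definition and Structural Properties

We work with an arbitrary prescribed order. Applying an existence result to an optimal order gives the corresponding result for the CVTSP.

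### 2.1. Problem Definition

We assume $V_v>V_c>0$ and $a>0$, and measure time in units of $a$ and length in units of $aV_c$. The Carrier then has speed 1 and the autonomy is 1. Put
$$v=V_v/V_c,\qquad R=(v+1)/2,$$
so that $1<R<v$. The notation is collected in Table 2. The points need not be distinct.

**Table 2** Notation

| Symbol | Meaning |
|---|---|
| $q_1,\dots,q_n$ | Targets in visit order |
| $q_0,\ q_{n+1}$ | Origin and destination |
| $d_j=q_{j+1}-q_j$ | Edge $j$, of length $D_j$, for $0\le j\le n$ |
| $s_{to,j},\ s_{l,j}$ | Take-off and landing points for target $j$ |
| $x_j=q_j-s_{to,j}$ | Outbound part of flight $j$, of length $X_j$ |
| $y_j=s_{l,j}-q_j$ | Return part of flight $j$, of length $Y_j$ |
| $t_j$ | Duration of flight $j$ |

Set $s_{l,0}=q_0$, $s_{to,n+1}=q_{n+1}$, and $y_0=x_{n+1}=0$. From $s_{l,j}$ to $s_{to,j+1}$, the Vehicle is carried along the vector $z_j=d_j-y_j-x_{j+1}$, of length $\rho_j$. The CVP is
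$$\min\ F=\sum_{j=0}^n\rho_j+\sum_{j=1}^n t_j \tag{1}$$
subject to
$$\|x_j+y_j\|\le t_j,\qquad X_j+Y_j\le vt_j,\qquad t_j\le1,\qquad j=1,\dots,n. \tag{2}$$

Write $t_j^c=\|x_j+y_j\|$ and $t_j^v=(X_j+Y_j)/v$. Every optimal solution has $t_j=\max\{t_j^c,t_j^v\}$. Reversing the mission exchanges take-offs and landings, and "by symmetry" refers to this reversal.

**Definition 1.** As in EY, flight $j$ uses *full autonomy* if $t_j^v=1$ and is (perfectly) *synchronized* if $t_j^c=t_j^v$. We call it *saturated* if both properties hold.

### 2.2. Structural Properties

The first lemma is Proposition 2 and Corollary 3 of EY.

**Lemma 1.** *Every feasible flight satisfies $\max\{X_j,Y_j\}\le Rt_j$. If $\max\{X_j,Y_j\}=R$, then the flight is saturated.*

*Proof.* We have $2\max\{X_j,Y_j\}=X_j+Y_j+|X_j-Y_j|\le vt_j^v+t_j^c$, and $t_j^v,t_j^c\le t_j\le1$. □

We next determine the cost of imposing synchronization.

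**Proposition 1.** *For the CVP or the CVTSP, let $F^*$ be the optimal value, and let $F^s$ be the optimal value when all flights must be synchronized. Then*
$$F^s\le\frac{2v}{v+1}F^*.$$
*Equality holds, with $F^*>0$, if $n=1$, $q_0=q_2$, and $0<D_0\le v/2$.*

*Proof.* We modify an optimal solution one flight at a time, using the two displacements considered by EY. Let $t$ be the original duration of flight $j$.

Suppose that $t_j^v<t_j^c$. Move the take-off point a distance $\delta\in[0,t]$ toward the landing point. Then $t_j^c=t-\delta$, and by continuity some $\delta$ gives $t_j^c=t_j^v$. The duration falls by $\delta$ and $\rho_{j-1}$ grows by at most $\delta$.

Suppose that $t_j^c<t_j^v$. By symmetry, assume $X_j\le Y_j$. Move the take-off point a distance $\delta\in[0,X_j]$ toward $q_j$, so that $t_j^v=t-\delta/v$. At $\delta=X_j$ we have $t_j^c=Y_j\ge t_j^v$, so some $\delta$ synchronizes the flight. For this value,
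$$t-\delta/v=t_j^c\ge Y_j-(X_j-\delta)\ge\delta .$$
Hence $\delta\le vt/(v+1)$, and $F$ grows by at most $\delta-\delta/v\le t(v-1)/(v+1)$. Summing over the flights proves the inequality.

In the stated instance, leaving the Carrier at the origin gives $0<F^*\le2D_0/v$. In a solution with $t_1^c=t_1^v=\tau$, the triangle inequality gives $\rho_0+\rho_1\ge\max\{\tau,\,2D_0-v\tau\}$. Therefore
$$F\ge\max\{2\tau,\ 2D_0-(v-1)\tau\}\ge\frac{4D_0}{v+1}\ge\frac{2v}{v+1}F^*.\qquad\square$$

For example, $v=5$ and $D_0=5/2$ give $F^*=1$ and $F^s=5/3$. Thus Lemma 1, Proposition 1, and Corollary 1 of EY do not hold as stated. The proof of their Lemma 1 moves a take-off point toward the target, but overlooks that the resulting delay of the take-off can exceed the flight time saved. We do not use those statements.

We will select optimal solutions by the standard device of a vanishing perturbation. The feasible set (2) is compact. Hence, for continuous $H$, every limit point of minimizers of $F+\varepsilon H$ as $\varepsilon\downarrow0$ minimizes $F$. The next lemma provides the optimality conditions for our perturbations.

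**Lemma 2.** *Let $w_0,\dots,w_n>0$, $\gamma\in\mathbb R$, and $\theta\ge0$. Consider a minimizer over (2) of*
$$\sum_{j=0}^nw_j\rho_j+\sum_{j=1}^n\Big(\gamma t_j+\frac\theta2(X_j^2+Y_j^2)\Big).$$
*There are vectors $u_0,\dots,u_n$ with $\|u_j\|\le w_j$, and with equality whenever $\rho_j>0$, that have the following property. For each $j$ with $t_j>0$, there are $\kappa,\lambda\ge0$ and subgradients $g,h$ of the Euclidean norm at $x_j,y_j$ such that*
$$u_{j-1}=\kappa(x_j+y_j)+\lambda g+\theta x_j,\qquad u_j=\kappa(x_j+y_j)+\lambda h+\theta y_j. \tag{3}$$
*Here $\kappa>0$ implies $t_j^c=t_j$, and $\lambda>0$ implies $t_j^v=t_j$. If $X_j,Y_j>0$, then*
$$\|u_j\|^2-\|u_{j-1}\|^2=(Y_j-X_j)\Big[2\kappa\lambda(1-g\cdot h)+2\theta\lambda+(2\theta\kappa+\theta^2)(X_j+Y_j)\Big]. \tag{4}$$

*Proof.* All functions are finite and convex, and the point with $x_j=y_j=0$ and $t_j=1/2$ for all $j$ is strictly feasible. Every minimizer therefore satisfies the Karush–Kuhn–Tucker conditions in subgradient form (Rockafellar 1970, Theorems 28.2 and 28.3).

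Let $u_j$ be the subgradient of $w_j\|\cdot\|$ at $z_j$ that appears in these conditions. Let $\mu$ and $\lambda$ be the multipliers of the first two constraints on flight $j$, and put $\kappa=\mu/t_j$. If $\mu>0$, then $\|x_j+y_j\|=t_j>0$. Thus stationarity in $x_j$ and $y_j$ is (3), and the two implications are complementary slackness.

If $X_j,Y_j>0$, then $g=x_j/X_j$ and $h=y_j/Y_j$. Expanding (3) with $(x_j+y_j)\cdot g=X_j+Y_j\,g\cdot h$ and $(x_j+y_j)\cdot h=Y_j+X_j\,g\cdot h$ gives (4). □

Unlike synchronization, the following property can always be assumed.

**Definition 2.** A solution is *normal* if, for every target $j$,

(i) $\rho_{j-1}>0$ implies $t_j=1$ and $X_j\ge Y_j$, and

(ii) $\rho_j>0$ implies $t_j=1$ and $Y_j\ge X_j$.

**Proposition 2.** *Every instance of the CVP has a normal optimal solution.*

*Proof.* For $\varepsilon>0$, take a minimizer of
$$F+\varepsilon\sum_{j=1}^n\Big(\tfrac12(X_j^2+Y_j^2)-vt_j\Big),$$
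and suppose that $\rho_{j-1}>0$.

If $t_j<1$, the Vehicle can take off earlier. For small $\delta>0$, make the change
$$x_j\leftarrow x_j+\delta z_{j-1}/\rho_{j-1},\qquad t_j\leftarrow t_j+\delta . \tag{5}$$
This preserves (2), reduces $\rho_{j-1}$ by $\delta$, and leaves $F$ unchanged. By Lemma 1, it increases $X_j^2/2$ by at most $R\delta$. The perturbed objective changes by at most $\varepsilon\delta(R-v)<0$, a contradiction. Hence $t_j=1$.

Apply Lemma 2 with unit weights, $\gamma=1-\varepsilon v$, and $\theta=\varepsilon$. We have $\|u_{j-1}\|=1\ge\|u_j\|$. If $0<X_j<Y_j$, this contradicts (4). If $0=X_j<Y_j$, then (3) gives
$$\|u_{j-1}\|\le\kappa Y_j+\lambda<\kappa Y_j+\lambda+\varepsilon Y_j=\|u_j\|,$$
again a contradiction. This proves (i), and (ii) follows by symmetry.

Finally, (i) is equivalent to the closed conditions $\rho_{j-1}(1-t_j)=0$ and $\rho_{j-1}(Y_j-X_j)\le0$, and similarly for (ii). Normality therefore passes to a limit point as $\varepsilon\downarrow0$. □

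The next lemma saturates a flight using room on only one side of the target.

**Lemma 3.** *If $n=1$ and $D_0\ge R$, then, wherever the destination lies, some optimal solution has a saturated flight with $Y_1\le v/2$.*

*Proof.* The asserted properties are closed, so it suffices to prove them for a minimizer of $F+\varepsilon\rho_0$ with $\varepsilon>0$.

If $\rho_0=0$, then $X_1=D_0\ge R$. By Lemma 1, the flight is saturated and $Y_1=v-R<v/2$.

If $\rho_0>0$, then $t_1=1$, since otherwise (5) would improve the perturbed objective. Lemma 2 with $\theta=0$ gives $\|u_0\|=1+\varepsilon>\|u_1\|$. In particular $u_0\ne u_1$, so $\lambda>0$ by (3), and $X_1+Y_1=v$. Since $|X_1-Y_1|\le1<v$, both lengths are positive. Now (4) gives
$$2\kappa\lambda(1-g\cdot h)(Y_1-X_1)<0 .$$
Thus $\kappa>0$ and $Y_1<X_1$, which yield $t_1^c=1$ and $Y_1<v/2$. □

We now measure how much room the other flights leave around a target. A *profile* is a vector $\ell=(\ell_0,\dots,\ell_n)\ge0$. An instance *respects* $\ell$ if $D_j\ge\ell_j$ for all $j$. Let
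$$\varphi(s)=\min\{R,\ \max\{v/2,\ v-s\}\},$$
and define the *clearances* $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$ by
$$\alpha_1=\ell_0,\quad\alpha_{j+1}=\ell_j-\varphi(\alpha_j),\qquad\beta_n=\ell_n,\quad\beta_{j-1}=\ell_{j-1}-\varphi(\beta_j). \tag{6}$$

**Lemma 4.** *In a normal solution of an instance respecting $\ell$, every target $j$ satisfies*
$$\|q_j-s_{l,j-1}\|\ge\alpha_j,\quad Y_j\le\varphi(\alpha_j),\qquad\|s_{to,j+1}-q_j\|\ge\beta_j,\quad X_j\le\varphi(\beta_j).$$

*Proof.* We prove the first two inequalities by induction. The first is clear for $j=1$. For $j>1$, it follows from $\|q_j-s_{l,j-1}\|\ge D_{j-1}-Y_{j-1}\ge\ell_{j-1}-\varphi(\alpha_{j-1})$.

If $\rho_{j-1}>0$, then $Y_j\le X_j$, so $Y_j\le v/2$. Otherwise $X_j=\|q_j-s_{l,j-1}\|\ge\alpha_j$, so $Y_j\le v-\alpha_j$. Together with $Y_j\le R$, this proves the second inequality. The other two follow by symmetry. □

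**Definition 3.** An *obstruction* for $\ell$ is an interval of targets $\{i,\dots,k\}$, where $1\le i\le k\le n$, such that
$$\alpha_i<R,\qquad\beta_k<R,\qquad\ell_m<2R\ \text{ for all } i\le m<k .$$

We can now state the main result.

**Theorem 1.** *Let $v>1$, let $\ell$ be a profile, and let $J\subseteq\{1,\dots,n\}$. The following are equivalent.*

*(a) $J$ contains no obstruction for $\ell$.*

*(b) Every CVP instance respecting $\ell$ has an optimal solution in which all flights in $J$ are saturated.*

*(c) Every such instance has an optimal solution in which all flights in $J$ use full autonomy.*

*(d) Every such instance has an optimal solution in which all flights in $J$ are synchronized.*

*Proof.* Clearly (b) implies (c) and (d). Appendix B shows that each of (c) and (d) implies (a). Here we prove that (a) implies (b).

Partition $J$ into maximal runs of consecutive targets joined by edges with $\ell_m<2R$. In each run, call the first target with $\alpha_j<R$, if there is one, and all later targets of the run *backward*. Call the remaining targets of $J$ *forward*. Forward targets have $\alpha_j\ge R$. By (a), backward targets have $\beta_j\ge R$.

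Start with a normal optimal solution and process the forward targets in increasing order. Each step changes one flight, preserves optimality, and leaves that flight saturated with $Y_j\le v/2$. We claim that, when $j$ is reached,
$$\|q_j-s_{l,j-1}\|\ge R. \tag{7}$$
There are three cases.

- If $j=1$, then $D_0\ge\alpha_1\ge R$.
- If $j>1$ and $\ell_{j-1}\ge2R$, then (7) follows from $Y_{j-1}\le R$.
- Otherwise, $j-1$ is either outside $J$, and so unchanged, or a forward target already processed. In both cases $Y_{j-1}\le\varphi(\alpha_{j-1})$, by Lemma 4 or because $\varphi\ge v/2$. The distance in (7) is then at least $\alpha_j\ge R$.

By (7), Lemma 3 applies to the one-target problem with origin $s_{l,j-1}$, target $q_j$, and destination $s_{to,j+1}$. Substituting its solution for flight $j$ does not increase $F$, and completes the step.

Now process the backward targets in decreasing order, using Lemma 3 in reverse. The symmetric argument applies, because a successor of a backward target in the same run is also backward. No flight is changed twice, so all flights in $J$ end up saturated. □

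Condition (a) can be tested in $O(n)$ arithmetic operations by computing (6) and checking that $\beta_j\ge R$ for each backward target.

The next corollary is stated in the original units. Part (i) contains Propositions 3 and 4 of EY.

**Corollary 1.** *Consider any visit order.*

*(i) Some optimal solution for this order saturates every target that is incident to at least one long edge.*

*(ii) If all edges between targets have length at least $a(V_v+V_c/2)$ and at least one end edge is long, then some optimal solution for this order saturates all targets.*

*Proof.* Take $\ell_j=D_j$. If edge $j-1$ is long, then $\alpha_j\ge R$. If edge $j$ is long, then $\beta_j\ge R$. Hence neither edge at the first target of an obstruction is long, which proves (i).

For (ii), assume by symmetry that $\alpha_1\ge R$. If $j<n$ and $\alpha_j\ge R$, then $\varphi(\alpha_j)=v/2$ and $\alpha_{j+1}\ge v+1/2-v/2=R$. Thus there is no obstruction. □

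The optimality cuts in Proposition 5 of EY need only the conclusion that a flight lasts $a$ time units. This holds at smaller distances.

**Proposition 3.** *In a normal solution of an instance respecting $\ell$, we have $t_j=1$ whenever $\alpha_j+\beta_j\ge v$ or $\max\{\alpha_j,\beta_j\}\ge R$.*

*Proof.* If $t_j<1$, then $\rho_{j-1}=\rho_j=0$. Lemma 4 gives $X_j\ge\alpha_j$ and $Y_j\ge\beta_j$. On the other hand, $X_j+Y_j<v$ by (2), and $\max\{X_j,Y_j\}<R$ by Lemma 1. □

**Corollary 2.** *For any visit order, a normal optimal solution has the following properties.*

*(i) If all edges between targets have length at least $aV_v$ and both end edges have length at least $aV_v/2$, then every flight lasts $a$, and its outbound and return parts have equal length.*

*(ii) Let $N\ge1$ be an integer and $N<j\le n-N$. If the $2N$ edges between targets $j-N$ and $j+N$ have length at least $a(V_v+V_c/(2N))$, then flight $j$ lasts $a$.*

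*Proof.* Take $\ell_m=D_m$. In (i), induction in (6) gives $\alpha_j,\beta_j\ge v/2$, so Proposition 3 applies. If $X_j<Y_j$, then $\rho_{j-1}=0$ and $X_j\ge\alpha_j\ge v/2$, contradicting $X_j+Y_j\le v$. The case $Y_j<X_j$ is symmetric.

In (ii), we have $\varphi(\alpha_{j-N})\le v/2+1/2$. Along the given edges,
$$\varphi(\alpha_{m+1})\le\max\{v/2,\ \varphi(\alpha_m)-1/(2N)\}.$$
Hence $\varphi(\alpha_{j-1})\le v/2+1/(2N)$ and $\alpha_j\ge v/2$. By symmetry $\beta_j\ge v/2$, and Proposition 3 applies. □

The necessity in Theorem 1 concerns prescribed orders. The next result shows that the three thresholds of Table 1 remain sharp when the order is optimized.

**Proposition 4.** *For every $V_v>V_c$, none of the following can be replaced by a smaller number:*

*(i) $a(V_v+V_c)$ in the definition of a long edge in Corollary 1(i), even if both edges at the target must be long;*

*(ii) $a(V_v+V_c/2)$ in Corollary 1(ii), even if both end edges are long;*

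*(iii) $aV_v$ in Corollary 2(i);*

*(iv) $a(V_v+V_c/(2N))$ in Corollary 2(ii), for any $N$.*

*In each case there is an instance in which no optimal solution satisfies the conclusion. Parts (i)–(iii) hold for optimal orders of the CVTSP, and part (iv) holds for prescribed orders.*

The proof is given in Appendix C.

## 3. Optimality Cuts

The model CVTSP1 of EY has a binary variable, denoted here by $\chi_{ij}$, that equals 1 if $j$ directly follows $i$. In this section the targets are labeled arbitrarily, and $o$ and $f$ denote the origin and destination. Define
$$c_{oj}=\|q_0-q_j\|,\qquad c_{jf}=\|q_j-q_{n+1}\|,\qquad c_{ij}=\max\{0,\|q_i-q_j\|-R\}$$
for targets $i\ne j$. The sums below range over the possible predecessors $i$ and successors $k$ of target $j$.

**Proposition 5.** *Every CVTSP instance has an optimal solution that satisfies, for all targets $j$,*
$$Rt_j\ge\sum_i\min\{R,c_{ij}\}\chi_{ij},\qquad Rt_j\ge\sum_k\min\{R,c_{jk}\}\chi_{jk}, \tag{8}$$
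$$vt_j\ge\sum_i\min\{v/2,c_{ij}\}\chi_{ij}+\sum_k\min\{v/2,c_{jk}\}\chi_{jk}. \tag{9}$$

*Proof.* Take a normal optimal solution for an optimal order, and let $i$ and $k$ be the predecessor and successor of $j$. The inequalities are immediate if $t_j=1$. Otherwise the Vehicle is not carried just before or after flight $j$, so $X_j\ge c_{ij}$ and $Y_j\ge c_{jk}$ by Lemma 1. Now (8) follows from Lemma 1, and (9) from (2). □

Let $A_j$ and $B_j$ be the sums of $\chi$ over the long edges entering and leaving $j$. The cuts (38)–(41) of EY read $t_j\ge A_j+B_j-1$. The cuts (8) imply $t_j\ge\max\{A_j,B_j\}$. Since the degree constraints give $A_j,B_j\le1$, the cuts (8) dominate (38)–(41) in the continuous relaxation.

The cuts (42)–(46) of EY remain valid despite Proposition 1. They require numbers $\delta_{to,j}\ge X_j$ and $\delta_{l,j}\ge Y_j$ with sum $vt_j$, each at least $(v-R)t_j$. By Lemma 1 and (2), we can choose $\delta_{to,j}\in[X_j,Rt_j]$ and $\delta_{l,j}\in[Y_j,Rt_j]$ with this sum, and the lower bounds follow.

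In the benchmark families MD and VLD of Gambella et al. (2018), the targets are pairwise at least $aV_v$ apart. Whenever the depot is at least $aV_v/2$ from every target, Corollary 2(i) allows all flight durations to be fixed at $a$ before the order is chosen.

## 4. Conclusions

For a prescribed order, we have determined exactly which lower bounds on the edge lengths guarantee full autonomy or synchronization on a set of targets. The two guarantees turn out to be equivalent. For the CVTSP, we have obtained weaker sufficient conditions with sharp thresholds, stronger cuts than those of EY, and the exact worst-case cost of synchronization.

We do not claim that the condition of Proposition 3 is necessary, or that Theorem 1(a) remains necessary for every profile when only optimal orders are considered. We have not tested the cuts computationally or compared them with those of Li et al. (2025) and Vieira et al. (2025).

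## Appendix

### A. An Optimality Certificate

For vectors $u_0,\dots,u_n$ of norm at most 1, put $G_m=u_{m-1}\cdot x_m+u_m\cdot y_m-t_m$. The definition of $z_m$ gives
$$F=\sum_{m=0}^nu_m\cdot d_m+\sum_{m=0}^n(\rho_m-u_m\cdot z_m)-\sum_{m=1}^nG_m . \tag{10}$$
By the Cauchy–Schwarz inequality and (2), every feasible solution satisfies the following bounds.

**(E1)** We have $\rho_m-u_m\cdot z_m\ge0$. If $\|u_m\|=1$, equality means $z_m=\rho_mu_m$. If $\|u_m\|<1$, it means $z_m=0$.

**(E2)** If $\|u_{m-1}\|=\|u_m\|=\omega>1/v$, then $G_m\le(\omega v-1)t_m\le\omega v-1$. The value $\omega v-1$ is attained exactly when
$$t_m=1,\quad X_m+Y_m=v,\quad x_m=X_mu_{m-1}/\omega,\quad y_m=Y_mu_m/\omega .$$

**(E3)** If $u_{m-1}=u_m$ is a unit vector, then $G_m\le0$, with equality exactly when $x_m+y_m=t_mu_m$.

If one feasible solution attains a bound for each variable term of (10), then it is optimal, and every optimal solution attains the same bounds.

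Call two unit vectors $u,u'$ *critical* if $\|u+u'\|=2/v$. For $X+Y=v$,
$$\|Xu+Yu'\|^2=v^2-2XY(1-u\cdot u').$$
For a critical pair, this equals 1 when $X=Y$ and exceeds 1 otherwise. Hence equality in (E2) at a critical pair forces $X_m=Y_m=v/2$.

With $u_m=d_m/D_m$, relations (10), (E1), and (E2) give
$$F\ge\sum_{m=0}^nD_m-n(v-1). \tag{11}$$
This is the lower bound of Garone et al. (2010). The role of the angle $2\arcsin(1/v)$, which corresponds to a critical pair, also goes back to Garone et al. (2008, 2010).

### B. Proof of Necessity in Theorem 1

Suppose that $J$ contains an obstruction $\{i,\dots,k\}$. Call its targets *inner* and all other targets *outer*. We construct an instance for each $\sigma\in\{+1,-1\}$. The instance with $\sigma=+1$ violates (c), and the one with $\sigma=-1$ violates (d).

*Construction.* Put $\bar Y_0=\bar X_{n+1}=0$. For each target $m$, define $\bar X_m$ and $\bar Y_m$ by $\bar X_m+\bar Y_m=v$ and
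$$\bar Y_m=\varphi(\alpha_m)\ \ (m<i),\qquad\bar Y_m=v/2\ \ (i\le m\le k),\qquad\bar X_m=\varphi(\beta_m)\ \ (m>k).$$
Choose unit vectors $u_0,\dots,u_n$ successively so that
$$u_m=\sigma u_{m-1}\ \text{ for inner } m,\qquad\|\bar X_mu_{m-1}+\bar Y_mu_m\|=1\ \text{ for outer } m.$$
This is possible because $|\bar X_m-\bar Y_m|\le1<v$. Define the instance by
$$d_m=D_mu_m,\qquad D_m=\max\{\ell_m,\ \bar Y_m+\bar X_{m+1}\}.$$
It respects $\ell$. By (6) and Definition 3,
$$D_{m-1}=\bar Y_{m-1}+\max\{\alpha_m,\bar X_m\}\ \ (1\le m\le i),\qquad D_m<2R\ \ (i\le m<k). \tag{12}$$

*Optimal solutions.* For inner targets with $\sigma=+1$, take $x_m=y_m=0$ and $t_m=0$. For all other targets, take $x_m=\bar X_mu_{m-1}$, $y_m=\bar Y_mu_m$, and $t_m=1$. This solution is feasible, and each $z_m$ is a nonnegative multiple of $u_m$. It attains (E1) on every edge, (E3) at the first kind of target, and (E2) at the second. Every optimal solution therefore attains these bounds.

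Fix any optimal solution. There are scalars $\xi_m,\eta_m$ with
$$x_m=\xi_mu_{m-1},\qquad y_m=\eta_mu_m .$$
Where (E2) is attained, this holds with $\xi_m=X_m$, $\eta_m=Y_m$, and $\xi_m+\eta_m=v$. For inner targets with $\sigma=+1$, it follows by induction from $x_m=d_{m-1}-y_{m-1}-z_{m-1}$ and $y_m=t_mu_m-x_m$. With $\eta_0=\xi_{n+1}=0$, equality in (E1) gives
$$\eta_m+\xi_{m+1}=D_m-\rho_m\le D_m,\qquad 0\le m\le n. \tag{13}$$

*Outer flights.* We claim that $\eta_m\ge\bar Y_m$ for $0\le m<i$. This is clear for $m=0$. For $m\ge1$ there are two cases.

- If $\alpha_m>v/2$, then $\bar X_m=\bar Y_m=v/2$. The pair $u_{m-1},u_m$ is critical, so $\eta_m=v/2$.
- If $\alpha_m\le v/2$, then $\bar X_m=v-\varphi(\alpha_m)\ge\alpha_m$. By (12), (13), and induction, $\xi_m\le\bar X_m$. Thus $\eta_m=v-\xi_m\ge\bar Y_m$.

The claim, together with (12) and (13), gives $\xi_i\le\max\{\alpha_i,v/2\}<R$. By symmetry, $\eta_k<R$.

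*Inner flights.* If $\sigma=+1$ and inner flight $m$ uses full autonomy, then $\xi_m+\eta_m=1$ and $|\xi_m|+|\eta_m|=v$. If $\sigma=-1$ and inner flight $m$ is synchronized, then $\xi_m+\eta_m=v$ and $|\xi_m-\eta_m|=1$. In both cases,
$$\max\{\xi_m,\eta_m\}=R. \tag{14}$$

Suppose that (14) holds for all inner targets. Since $\xi_i<R$, we have $\eta_i=R$. If $i\le m<k$ and $\eta_m=R$, then (12) and (13) give $\xi_{m+1}<R$, so $\eta_{m+1}=R$. Hence $\eta_k=R$, a contradiction. Thus (c) and (d) both fail. □

### C. Proof of Proposition 4

Let $e=(1,0)$. We use the following observation. Suppose that, during a flight with full autonomy, the Carrier moves at unit speed in a fixed direction along a line through the target. Then the two parts of the flight have lengths with sum $v$ and difference 1, so the take-off or the landing is at distance $R$ from the target.

*Part (i).* Let $1\le b<R+1$. Place the origin at $-be$, the destination at $be$, and the targets at
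$$q_1=-(b+R-1)e,\qquad q_2=0,\qquad q_3=(b+R-1)e .$$
The order $(1,2,3)$ attains the lower bound $F\ge2b$. The Carrier moves straight, flights 1 and 3 occupy the first and last time units, and $q_2$ is visited by a flight of duration zero. Hence the Carrier moves straight at unit speed in every optimal solution, whatever its order.

A flight to $q_1$ that starts at time $s\ge0$ and lasts $t\le1$ has length $v-1+2s+t$. This is at most $vt$ only if $s=0$ and $t=1$. By symmetry, the flight to $q_3$ occupies the last time unit. In between, the Carrier stays within $b-1<R$ of $q_2$, so full autonomy at $q_2$ is impossible. Both edges at $q_2$ have length $b+R-1$, which tends to $v+1$ as $b\uparrow R+1$.

*Part (ii).* Let $v\le D<v+1/2$, and let $w$ be a unit vector such that $w,e$ are critical. Put
$$q_1=-De,\quad q_2=0,\quad q_3=De,\quad q_0=q_1-Rw,\quad q_4=q_3+Rw .$$
First omit $q_2$. For the order $(1,3)$, the bound (11) is $F_0=2R+2D-2(v-1)$. By Appendix A, it is attained by exactly one solution, in which all four flight parts have length $v/2$ and lie along the edges. For the order $(3,1)$, both end edges have length at least $2D-R>R$, so (11) exceeds $F_0$.

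The Carrier passes through $q_2$ in this solution. Hence the three-target instance also has optimal value $F_0$, and the order $(1,2,3)$ is optimal. Deleting the flight to $q_2$ never increases $F$. Every optimal solution therefore contains the two flights above, and the Carrier moves straight at unit speed before, between, and after them.

The first and last of these three periods last only $R-v/2=1/2$. During the middle one, the Carrier is on the axis within $D-v/2<R$ of $q_2$. Full autonomy at $q_2$ is thus impossible.

*Part (iii).* Let the origin and destination be $0$. Take two targets with $\|q_1\|=\|q_2\|=v/2$ and $\|q_1-q_2\|=D<v$. Their midpoint $M$ has norm $\sqrt{v^2-D^2}/2$. For $D$ close to $v$, the flights $0\to q_1\to M$ and $M\to q_2\to0$ are feasible, each with duration $(v+D)/(2v)<1$. The optimal value is below 2, so no optimal solution has $t_1=t_2=1$.

*Part (iv).* Let $n=2N+1$, $j=N+1$, and $0<\mu<1$. Let $g,h$ be the unit vectors $(1/v,\pm\sqrt{1-1/v^2})$, so that $v(g+h)/2=e$. Define
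$$u_{j-1}=\mu e+(1-\mu)g/v,\qquad u_j=\mu e+(1-\mu)h/v,$$
and extend by $u_m=-u_{m-1}$ for all targets $m\ne j$. These vectors have a common norm $\omega$, where $\omega^2=\mu^2+(1-\mu^2)/v^2$. Thus $1/v<\omega<1$.

We specify a solution first and then the instance. Set
$$t_j=1-\mu,\qquad x_j=(1-\mu)vg/2,\qquad y_j=(1-\mu)vh/2 .$$
For $1\le m\le N$, set $Y_m=X_{n+1-m}=R-(m-1)/(2N)$. For all $m\neq j$, complete the flight by
$$t_m=1,\qquad X_m+Y_m=v,\qquad x_m=X_mu_{m-1}/\omega,\qquad y_m=Y_mu_m/\omega .$$
These flights are feasible, since $\|x_m+y_m\|=|X_m-Y_m|\le1$.

Define the instance by $d_m=y_m+x_{m+1}$. The two edges at $j$ have lengths tending to $v+1/(2N)$ as $\mu\downarrow0$. All other edges between targets have exactly this length.

Every feasible solution satisfies $G_j\le\mu t_j^c+(1-\mu)t_j^v-t_j\le0$. Our solution attains this bound, as well as (E1) on all edges and (E2) for all $m\ne j$. Every optimal solution therefore has all $z_m=0$ and attains (E2) for $m\ne j$.

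Starting from $x_1=d_0$, these conditions determine $y_1,x_2,\dots,x_j$ in turn. Starting from $y_n=d_n$, they determine $x_n,y_{n-1},\dots,y_j$. The optimal solution is thus unique, and it has $t_j=1-\mu<1$. □

## References

G. Erdoğan and E. A. Yıldırım. Exact and heuristic algorithms for the carrier–vehicle traveling salesman problem. *Transportation Science*, 55(1):101–121, 2021.

C. Gambella, A. Lodi, and D. Vigo. Exact solutions for the carrier-vehicle traveling salesman problem. *Transportation Science*, 52(2):320–330, 2018.

E. Garone, R. Naldi, A. Casavola, and E. Frazzoli. Cooperative path planning for a class of carrier-vehicle systems. In *Proceedings of the 47th IEEE Conference on Decision and Control*, pages 2456–2462, 2008.

E. Garone, R. Naldi, A. Casavola, and E. Frazzoli. Planning algorithms for a class of heterogeneous multi-vehicle systems. In *Proceedings of the 8th IFAC Symposium on Nonlinear Control Systems*, pages 969–974, 2010.

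E. Garone, R. Naldi, and A. Casavola. Traveling salesman problem for a class of carrier-vehicle systems. *Journal of Guidance, Control, and Dynamics*, 34(4):1272–1276, 2011.

D. Krizanc, L. Narayanan, J. Opatrny, and D. Pankratov. The en route truck-drone delivery problem. arXiv:2402.00829, 2024.

Y. Li, S. Zhou, and J.-F. Côté. Exact methods and a two-stage iterative heuristic for the carrier-vehicle traveling salesman problem. *INFORMS Journal on Computing*, 2025. doi:10.1287/ijoc.2025.1140.

S. Poikonen and B. Golden. The mothership and drone routing problem. *INFORMS Journal on Computing*, 32(2):249–262, 2020.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

B. S. Vieira, E. M. Frazzon, and L. C. Coelho. An exact linearization-based refinement algorithm to the carrier-vehicle traveling salesman problem. Technical Report CIRRELT-2025-22, 2025. Also in *Transportation Science*, doi:10.1287/trsc.2025.0292.
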